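\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\begin{frontmatter}

\title{Sharp Conditioning and Separation Exponents for the Eigenvalues of Mandelbrot Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algebraic linearization turns the recurrence $p_{n+1}=zp_n^2+1$ into the Mandelbrot matrices, which have dimension $N=2^{n-1}-1$ and entries $0$ and $-1$. We prove that their largest eigenvalue condition number is $N^{\log_2 5+o(1)}$, that all but $o(N)$ eigenvalues have condition number at most $N^{0.585}$, and that the least distance between two eigenvalues is $N^{-2+o(1)}$. The proofs rest on a transversality estimate for $z^2+c$ that holds uniformly over all parameters with periodic critical point. We also show that other algebraic linearizations of height one have exponentially ill-conditioned eigenvalues.
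\end{abstract}

\end{frontmatter}

\section{Introduction}

A backward stable eigenvalue routine, given a matrix $\bM$, returns the eigenvalues of a nearby matrix $\bM+\mathbf{E}$. To first order, the largest possible displacement of a simple eigenvalue $c$ is $\kappa(c)\|\mathbf{E}\|_2$, where
\[
\kappa(c)=\frac{\|\bx\|_2\,\|\by\|_2}{|\by^T\bx|}
\]
and $\bx$, $\by^T$ are right and left eigenvectors. When the roots of a polynomial are computed from a companion matrix, the choice of companion therefore decides how many digits are lost.

Chan, Corless, Gonzalez-Vega, Sendra and Sendra~\cite{source}, extending~\cite{newkind}, built a linearization of $z\mathbf{a}(z)\mathbf{d}_0\mathbf{b}(z)+\mathbf{c}_0$ out of linearizations of $\mathbf{a}$ and $\mathbf{b}$. Applied recursively, their construction represents some polynomials with exponentially large coefficients by $N\times N$ matrices of \textsl{height one}, that is, with entries in $\{-1,0,1\}$. They singled out numerical stability as the question of interest. By analogy with random problems~\cite{AB} they expected condition numbers $O(N^2)$, but they had no theorem connecting height with conditioning. Experiments on a related family~\cite{euclid} suggested sublinear growth.

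We answer the question for the family from which the construction arose: Lawrence's matrices $\bM_n$ for the Mandelbrot polynomials $p_1=1$, $p_{n+1}=zp_n^2+1$. Put $N=2^{n-1}-1$. As $n\to\infty$, the following hold.
\begin{itemize}
\item The largest condition number is $N^{\log_2 5+o(1)}$ (Theorem~\ref{thm:worst}). Since $\log_2 5=2.3219\ldots$, it is polynomial in $N$ but is not $O(N^2)$.
\item The least distance between two roots of $p_n$ is $N^{-2+o(1)}$ (Theorem~\ref{thm:sep}).
\item All but $o(N)$ eigenvalues $c$ have condition number $N^{\alpha(c)+o(1)}$, for an explicit function with $0\le\alpha(c)\le\log_2(3/2)<0.585$ (Theorem~\ref{thm:typical}).
\end{itemize}
In particular, a backward error of $N^{-6}$ is small enough to resolve every root when $n$ is large. The height alone does not explain this: Theorem~\ref{thm:bad} gives algebraic linearizations of height one with a condition number exponential in $N$.

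The Mandelbrot polynomials are a standard test for root finders, and their root separation has been studied numerically by Bini~\cite{bini} and by Mihalache and Vigneron~\cite{MV}. The scale $4^{-n}$ appears near $z=-2$~\cite{CL}. The content of Theorem~\ref{thm:sep} is that no two roots anywhere are exponentially closer.

All three results need a lower bound for $|p_n'|$ at the roots. That this derivative is nonzero is Gleason's theorem~\cite{DH}. Analytic proofs, based on Thurston's contraction of quadratic differentials, are in Tsujii~\cite{tsujii} and Levin~\cite{levin}; see also \cite{BEK,LSvS}. The multiplier theorem of Douady and Hubbard gives a lower bound of order $4^{-n}$ and a separation of $16^{-n}$ (Lemma~\ref{lem:mult}), which are too weak to identify the exponents. Theorem~\ref{thm:trans} determines the derivative at every root up to a subexponential factor.

\section{The Basic Idea}

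Write $\be_1$ and $\be_*$ for the first and last unit vectors, of whatever length is needed. In the scalar case, the construction of \cite[Theorem 5]{source} starts from the matrices $[-\gamma]$, which represent $z+\gamma$. If $\mathbf{A}$ and $\mathbf{B}$ have already been built, with characteristic polynomials $a$ and $b$, then
\begin{equation}\label{eq:glue}
\mathbf{H}=\begin{bmatrix}\mathbf{A}&\mathbf{0}&-\gamma\,\be_1\be_*^T\\-\be_*^T&0&\mathbf{0}\\\mathbf{0}&-\be_1&\mathbf{B}\end{bmatrix}
\end{equation}
has characteristic polynomial $h=zab+\gamma$. The Mandelbrot matrices are $\bM_2=[-1]$ and $\bM_{n+1}=\mathbf{H}$ with $\mathbf{A}=\mathbf{B}=\bM_n$ and $\gamma=1$.

The eigenvectors can be glued in the same way; for $\bM_n$ this is in~\cite{fractal}. Put $\bx=\by=[1]$ for a $1\times1$ matrix, and
\begin{equation}\label{eq:vectors}
\bx_H=\begin{bmatrix}zb\,\bx_A\\-b\\\bx_B\end{bmatrix},\qquad
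\by_H=\begin{bmatrix}\by_A\\-a\\za\,\by_B\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:vectors}
At a simple root $c$ of $h$ we have $\kappa(c)=\|\bx_H(c)\|_2\|\by_H(c)\|_2/|h'(c)|$.
\end{lemma}
\begin{proof}
Induction and block multiplication give $\be_*^T\bx_H=\by_H^T\be_1=1$ and
\[
(z\bI-\mathbf{H})\bx_H=h\,\be_1,\qquad \by_H^T(z\bI-\mathbf{H})=h\,\be_*^T .
\]
Differentiate the first identity at $c$ and multiply by $\by_H^T$. This gives $\by_H^T\bx_H=h'(c)$.
\end{proof}

Let $f_c(z)=z^2+c$ and $Q_k(c)=f_c^k(0)=c\,p_k(c)$, where powers of maps denote iterates. The eigenvalues of $\bM_n$ are the $c\neq0$ for which the orbit $z_k=Q_k(c)$ of $z_0=0$ returns to $0$ at time $n$. This orbit is bounded, so $|z_k|\le2$. Also $|c|>1/4$, because $|c|\le1/4$ gives $|p_k(c)-1|<1$ for all $k\ge1$ by induction.

\begin{lemma}\label{lem:kappa}
For an eigenvalue $c$ of $\bM_n$, put $\Pi=\prod_{k=1}^{n-1}(1+|z_k|^2)$. Then
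\[
\kappa(c)=\frac{\Pi-1}{|c\,Q_n'(c)|},\qquad\text{and hence}\qquad
\frac{\Pi}{34}\le\kappa(c)\,|Q_n'(c)|\le4\Pi .
\]
\end{lemma}
\begin{proof}
Let $\bx_k,\by_k$ be the vectors \eqref{eq:vectors} for $\bM_k$, evaluated at $c$. Then $\by_k$ is $\bx_k$ in reverse order, and
\[
1+|c|^2\|\bx_{k+1}\|_2^2=(1+|z_k|^2)\left(1+|c|^2\|\bx_k\|_2^2\right).
\]
So $|c|^2\|\bx_n\|_2^2=\Pi-1$. Now use Lemma~\ref{lem:vectors} and $Q_n'(c)=c\,p_n'(c)$. The inequalities follow from $1/4<|c|\le2$ and $\Pi\ge17/16$.
\end{proof}

The numerator is at most $5^{n-1}$. It is near this bound, on the exponential scale, when the orbit spends most of its time near $\pm2$. The difficulty is the denominator. From $Q_{k+1}'=2Q_kQ_k'+1$ we get
\begin{equation}\label{eq:der}
Q_n'(c)=\sum_{k=1}^n\ \prod_{j=k}^{n-1}2z_j .
\end{equation}
The same recurrence shows that $Q_n'(c)=Q_d'(c)$ if $0$ has exact period $d\mid n$. So suppose that the exact period is $n$, and define
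\[
\Lambda=\prod_{j=1}^{n-1}2z_j,\qquad \tau_k=\prod_{j=1}^{k-1}\frac1{2z_j}\quad(1\le k\le n),\qquad T=\sum_{k=1}^n\tau_k .
\]
Then $Q_n'(c)=\Lambda T$, and we must rule out exponentially strong cancellation in $T$.

We use the rational function
\begin{equation}\label{eq:q}
q(z)=\sum_{k=1}^n\frac{\tau_k}{z-z_k}
\end{equation}
of \cite{levin,tsujii}. If $T$ is small, then $q$ is small at points that escape quickly to infinity. We follow an external ray to find a disc of such points near $0$, and deduce that $q$ is small on a circle about $0$. The mean of $q$ on that circle recovers, up to $T$, the part of the sum that comes from close returns to $0$. There are few close returns, and an induction on their number shows that this part cannot be very small.

\section{The Main Theorems}

Until the end of the proof of Theorem~\ref{thm:trans}, $f=f_c$ and $0$ has exact period $n\ge2$. The letter $C$ denotes positive absolute constants. We write $D(x,t)$ for an open disc, $D_t=D(0,t)$, and $\|\phi\|_V$ for the area integral of $|\phi|$ over $V$. We need three standard tools; see \cite{CG,milnor} for background.

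\textsl{Koebe's theorems.} Let $\psi$ be univalent on $D(x,t)$, let $\sigma=t|\psi'(x)|$, and let $|w-x|=\theta t<t$. Then
\begin{equation}\label{eq:K1}
\psi(D(x,t))\supset D(\psi(x),\sigma/4),\qquad |\psi(w)-\psi(x)|\le\frac{\sigma\theta}{(1-\theta)^2}.
\end{equation}
Consequently
\begin{equation}\label{eq:K2}
|\psi(w)-\psi(x)|\le16\,\theta\,|\psi(x)|\quad\text{if $\psi$ omits $0$ and $\theta\le1/2$.}
\end{equation}

\textsl{No short attracting cycles.} Every attracting cycle of $f$ in $\C$ attracts $0$, so it has period $n$. By the Schwarz lemma,
\begin{equation}\label{eq:P}
\text{for $1\le l<n$, $f^l$ maps no disc into a compact subset of itself.}
\end{equation}

\textsl{Push-forward.} Put $F_*\phi(y)=\sum_{F(z)=y}\phi(z)/F'(z)^2$. A change of variables gives $\|F_*\phi\|_V\le\|\phi\|_{F^{-1}(V)}$. For $F(z)=z^2+b$ and $u\ne0$, direct computation gives
\begin{equation}\label{eq:push}
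F_*\frac1{z-u}=\frac1{2u}\left(\frac1{y-F(u)}-\frac1{y-b}\right),\qquad F_*\frac1z=0 .
\end{equation}

Lemma~\ref{lem:mult} records the classical estimates.

\begin{lemma}\label{lem:mult}
We have $|\Lambda|^2|T|\ge1/4$. For $L>0$, at most $3n/L$ indices $1\le k<n$ have $|z_k|\le e^{-L}$. No other parameter in $D(c,16^{-n})$ has a periodic critical point.
\end{lemma}
\begin{proof}
By the theorem of Douady and Hubbard~\cite{CG,DH}, the multiplier of the attracting cycle maps the hyperbolic component $\mathcal H\subset D_2$ containing $c$ conformally onto $D_1$. The periodic point continuing $0$ has derivative $Q_n'(c)$ at $c$, so the multiplier has derivative $2\Lambda Q_n'(c)$. Cauchy's estimate for the inverse map gives $|\Lambda Q_n'(c)|\ge1/4$, which is the first claim.

By \eqref{eq:der}, $|Q_n'(c)|\le4^n/3$. If $m$ indices have $|z_k|\le e^{-L}$, then $|\Lambda|\le4^{n-1}e^{-Lm}$. Hence $e^{Lm}\le16^n$, which gives the second claim. Finally, \eqref{eq:K1} shows that $\mathcal H$ contains the disc about $c$ of radius $1/|8\Lambda Q_n'(c)|\ge16^{-n}$, and the multiplier vanishes only at $c$.
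\end{proof}

Lemma~\ref{lem:upper} bounds the terms of $T$. Levin, Przytycki and Shen~\cite{LPS} proved that the lower Lyapunov exponent at the critical value is nonnegative when there is no attracting cycle. We adapt their pull-back and counting argument to get a bound uniform in $c$. We make no attempt to optimize it.

\begin{lemma}\label{lem:upper}
$S:=\sum_{k=1}^n|\tau_k|\le\exp(Cn^{6/7}\log n)$.
\end{lemma}
\begin{proof}
We have $\tau_1=1$. Fix $1\le k<n$; we bound $\tau_{k+1}$. Put $\eta=n^{-1/7}/2$ and $B(t)=D(z_k,t)$.

For $j=k,k-1,\dots,1$ we define univalent branches $\psi_j$ of $f^{-(k-j)}$ on discs $B(t_j)$, omitting $0$, with $\psi_j(z_k)=z_j$. Start with $t_k=|z_k|$ and $\psi_k=\mathrm{id}$. Let $t_j>0$ be the largest $t\le(1-\eta)t_{j+1}$ with $c\notin\psi_{j+1}(B(t))$, and let $\psi_j$ be the appropriate branch of $\sqrt{\psi_{j+1}-c}$. Put
\[
\theta_j=t_j/t_{j+1},\qquad \sigma_j=t_j|\psi_j'(z_k)| .
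\]
Call $j$ \textsl{critical} if $\theta_j<1-\eta$. In that case $c$ is the image under $\psi_{j+1}$ of a point of $\partial B(t_j)$, so \eqref{eq:K1} gives
\begin{equation}\label{eq:crit}
|z_j|^2=|z_{j+1}-c|\le\sigma_{j+1}\theta_j/(1-\theta_j)^2 .
\end{equation}
Let $\nu$ be the number of critical indices.

\textsl{Step 1: a bound in terms of $\nu$.} For $0\le i<k$ let $r_i=\min_{i<j\le k}|z_j|$. We claim that
\begin{equation}\label{eq:sigma}
\sigma_{i+1}\le36^2\max(|z_i|,r_i)^2 .
\end{equation}
We may assume $\sigma_{i+1}>16|z_i|^2$. Then
\[
D(c,\sigma_{i+1}/16)\subset D(z_{i+1},\sigma_{i+1}/8)\subset\psi_{i+1}(B(t_{i+1}/2)).
\]
So for $i<j\le k$ the map $f^{j-i}$ sends $D(0,\sqrt{\sigma_{i+1}}/4)$ into $\psi_j(B(t_j/2))$, which lies in $D(0,9|z_j|)$ by \eqref{eq:K2}. By \eqref{eq:P}, $\sqrt{\sigma_{i+1}}\le36|z_j|$. This proves \eqref{eq:sigma}.

Now $|z_i|/\max(|z_i|,r_i)=r_{i-1}/r_i\le1$ for $i\ge1$. Thus every critical $i$ satisfies
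\[
\theta_i\ge72^{-2}(r_{i-1}/r_i)^2 .
\]
This is trivial if $\theta_i>1/2$, and otherwise follows from \eqref{eq:crit} and \eqref{eq:sigma}. Multiplying over all $i$, and using $r_{k-1}=t_k=|z_k|$, we get $t_1\ge(1-\eta)^n72^{-2\nu}r_0^2/|z_k|$. On the other hand, \eqref{eq:sigma} with $i=0$ says that $t_1|\tau_k|=\sigma_1\le36^2r_0^2$. Therefore
\begin{equation}\label{eq:tau}
|\tau_{k+1}|=\frac{|\tau_k|}{2|z_k|}\le36^2(1-\eta)^{-n}72^{2\nu}.
\end{equation}

\textsl{Step 2: counting critical indices.} If $i$ is critical, then \eqref{eq:crit} gives
\[
\sigma_i=\frac{\theta_i\sigma_{i+1}}{2|z_i|}\ge\frac{\eta^2|z_i|}2 .
\]
Hence $\Delta=D(z_i,\eta^2|z_i|/8)$ lies in $\psi_i(B(t_i))$. Suppose $i<j\le k$ and $(1-\eta)^{j-i}\le\eta^2/1000$. By \eqref{eq:K2},
\[
f^{j-i}(\Delta)\subset\psi_j(B(t_i))\subset D(z_j,16\eta^2|z_j|/1000).
\]
If also $|z_j-z_i|\le\eta^2|z_i|/16$, this disc is relatively compact in $\Delta$, contrary to \eqref{eq:P}.

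Divide the annulus $e^{-1/\eta}\le|z|\le2$ into $O(\eta^{-5})$ cells, in each of which any two points satisfy $|z'-z|\le\eta^2|z|/16$. By the last paragraph, each cell contains $z_i$ for $O(\eta^{-1}\log(1/\eta))$ critical indices $i$. By Lemma~\ref{lem:mult}, at most $3n\eta$ indices have $z_i$ outside the annulus. So
\[
\nu\le3n\eta+C\eta^{-6}\log(1/\eta)\le Cn^{6/7}\log n ,
\]
and \eqref{eq:tau} finishes the proof.
\end{proof}

We turn to lower bounds. Put $A=10^5$. Call $\rho>0$ a \textsl{gap} if no $z_k$ satisfies $\rho<|z_k|\le A\rho$. Define
\[
I(\rho)=\{0\le k<n:|z_k|\le\rho\},\qquad T(\rho)=\sum_{k\in I(\rho)}\tau_{k+1}.
\]
Theorem~\ref{thm:cluster} bounds this part of $T$ in terms of the number of returns alone, however long the excursions between them are.

\begin{theorem}\label{thm:cluster}
If $\rho$ is a gap and $I(\rho)$ has $m$ elements, then $|T(\rho)|\ge A^{-6m^2}$.
\end{theorem}
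\begin{proof}
We use induction on $m$. If $m=1$, then $T(\rho)=\tau_1=1$. Let $m\ge2$. List $I(\rho)$ as $0=k_0<\dots<k_{m-1}$, and put $k_m=n$ and $u_i=z_{k_i}$. Each $k_{i+1}-k_i$ is less than $n$. We may replace $\rho$ by $\max_i|u_i|$, which is a gap with the same set of indices. Put $R=A\rho$ and $s=400\rho$.

\textsl{Step 1: inverse branches.} We first make two observations about a univalent map $\chi$ on $D_R$.

(a) \textsl{If $\chi$ is a branch of $f^{-(l-1)}$ with $1\le l<n$, and takes the value $c$, then $|\chi(w)-c|\le64\rho(|w|+\rho)$ on $D_{3s}$.}

Indeed, if $\chi(v)=c$ then $v=z_l$, so $|v|\le\rho$. By \eqref{eq:K1}, $f^l$ maps the disc about $0$ of radius $\frac12\sqrt{\rho|\chi'(v)|}$ into $D(v,\rho)\subset D_{2\rho}$. So \eqref{eq:P} gives $|\chi'(v)|\le16\rho$. Now apply \eqref{eq:K1} on $D(v,R-\rho)$.

(b) \textsl{If $\chi$ omits $0$ and $|u|\le\rho$, then $|\chi(w)-\chi(u)|\le|\chi(u)|/2$ on $D_{3s}$.}

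This is \eqref{eq:K2} on $D(u,R-\rho)$.

Fix $0\le i<m$. For $k_i<j\le k_{i+1}$ we construct a univalent branch $\chi_j$ of $f^{-(k_{i+1}-j)}$ on $D_R$ with $\chi_j(u_{i+1})=z_j$, starting from the identity at $j=k_{i+1}$. Suppose $k_i<j<k_{i+1}$ and $\chi_{j+1}$ has been constructed. If it took the value $c$, then (a) would give $|z_j|^2\le128\rho^2$. This is impossible, since $j\notin I(\rho)$ forces $|z_j|>R$. So $\chi_j=\sqrt{\chi_{j+1}-c}$ exists and omits $0$. By (b),
\begin{equation}\label{eq:outside}
\chi_j(D_{3s})\cap D_{3s}=\emptyset\qquad(k_i<j<k_{i+1}).
\end{equation}

Let $\phi_i=\chi_{k_i+1}-c$ and $W_i=\phi_i(D_{3s})$. Then
\begin{equation}\label{eq:phi}
\phi_i(u_{i+1})=u_i^2,\qquad \phi_i'(u_{i+1})=\tau_{k_{i+1}}/\tau_{k_i+1}.
\end{equation}
If $\phi_i$ has a zero in $D_R$, then (a) gives $|\phi_i|\le64\rho(3s+\rho)<s^2/2$ on $D_{3s}$. Otherwise (b) gives $|\phi_i|\le3\rho^2/2$ there. In both cases $W_i\subset D_{s^2/2}$.

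By \eqref{eq:outside}, every point of $c+W_i$ first visits $D_{3s}$ at time exactly $k_{i+1}-k_i-1$. So if $W_i$ meets $W_{i'}$, then $c+\phi_i$ and $c+\phi_{i'}$ are inverse branches of the same iterate that agree at a point. They are then equal. Thus distinct maps among the $\phi_i$ have disjoint images $W_i$.

\textsl{Step 2: an integral inequality.} Put
\[
q_1(z)=\sum_{i=1}^{m}\frac{\tau_{k_i}}{z-u_i},\qquad
q_2(y)=\sum_{i=0}^{m-1}\frac{\tau_{k_i+1}}{y-u_i^2},\qquad
q_3=\sum_\phi(q_2\circ\phi)\,(\phi')^2 .
\]
The last sum is over the distinct maps among the $\phi_i$, and $q_3$ is defined on $D_{3s}$. By \eqref{eq:push}, the push-forward of $q_1$ under $z\mapsto z^2$ is $q_2(y)-T(\rho)/y$. This and Step 1 give
\begin{equation}\label{eq:two}
\|q_2\|_{D_{s^2}}\le\|q_1\|_{D_s}+2\pi s^2|T(\rho)|,\qquad
\|q_3\|_{D_{3s}}\le\|q_2\|_{D_{s^2/2}} .
\end{equation}

By disjointness and \eqref{eq:phi}, the pole $u_i^2$ of $q_2$ contributes exactly one pole to $q_3$. It is simple, lies at $u_{i+1}$, and has residue $\tau_{k_{i+1}}$. Hence $q_3-q_1$ is holomorphic on $D_{3s}$. For $|z|<s$ and $2s<t<3s$,
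\[
(q_3-q_1)(z)=\frac1{2\pi \mathrm{i}}\oint_{|w|=t}\frac{q_3(w)}{w-z}\,dw .
\]
Here $q_1$ contributes nothing to the integral, because it is holomorphic outside the circle and vanishes at infinity. Averaging over $t$ gives $|q_3-q_1|\le(2\pi s^2)^{-1}\|q_3\|_{D_{3s}\setminus D_{2s}}$ on $D_s$. It follows that $\|q_1\|_{D_s}\le\|q_3\|_{D_{3s}}$. With \eqref{eq:two} we obtain
\[
\|q_2\|_{D_{s^2}\setminus D_{s^2/2}}\le2\pi s^2|T(\rho)| .
\]
The mean value inequality on discs of radius $s^2/4$ now gives
\begin{equation}\label{eq:outer}
|q_2(y)|\le32s^{-2}|T(\rho)|\qquad(|y|=3s^2/4).
\end{equation}

\textsl{Step 3: the next gap.} Let $j\ge1$ be least such that $\rho'=A^{-j}\rho$ is a gap, and let $m'$ be the size of $I(\rho')$. Some $|u_i|$ equals $\rho$, so $m'<m$. Each of the first $j-1$ shells $A^{-l}\rho<|z|\le A^{1-l}\rho$ contains an orbit point, so $j-1\le m-m'$. Hence $s/\rho'\le A^{3(m-m')}$.

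By \eqref{eq:outer} and the maximum principle, the polynomial $q_2(y)\prod_{i<m}(y-u_i^2)$ has modulus at most $32s^{2m-2}|T(\rho)|$ on the circle $|y|=2\rho'^2$. Every $u_i^2$ is at distance at least $\rho'^2$ from this circle, and the residues of $q_2$ inside it sum to $T(\rho')$. Therefore
\[
|T(\rho')|\le64(\rho'/s)^2(s/\rho')^{2m}|T(\rho)|\le A^{6m(m-m')}|T(\rho)| .
\]
Since $m(m-m')+m'^2\le m^2$, the induction is complete.
\end{proof}

Theorem~\ref{thm:trans} passes from the close returns to the whole sum.

\begin{theorem}[uniform transversality]\label{thm:trans}
There is an absolute constant $C$ such that, whenever $0$ has exact period $n\ge2$ under $f_c$,
\[
e^{-Cn^{7/8}}\le\left|\frac{Q_n'(c)}{(f_c^{n-1})'(c)}\right|=|T|\le e^{Cn^{7/8}} .
\]
Moreover $|Q_n'(c)|\ge e^{-Cn^{7/8}}$ at every root of $Q_n$, whatever its exact period.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. The last assertion follows from the lower bound: Lemma~\ref{lem:mult} gives $|Q_n'(c)|^2\ge|T|/4$ for exact period $n$, while $Q_n'(c)=Q_d'(c)$ for exact period $d\mid n$, and $Q_1'=1$. It remains to bound $|T|$ from below, and we may assume $|T|\le1$.

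\textsl{Step 1: a scale.} By Lemma~\ref{lem:mult}, at most $3n^{1/3}$ nonzero orbit points have modulus at most $e^{-n^{2/3}}$. So $\rho=A^{-j}e^{-n^{2/3}}$ is a gap for some $1\le j\le3n^{1/3}+1$. By Theorem~\ref{thm:cluster},
\begin{equation}\label{eq:scale}
\rho\ge e^{-Cn^{2/3}},\qquad |T(\rho)|\ge e^{-Cn^{2/3}} .
\end{equation}
Put $r=10\rho<1/2$. If $|\Lambda|r<2$, then Lemma~\ref{lem:mult} gives $|T|\ge r^2/16$ and we are done. Assume $|\Lambda|r\ge2$.

\textsl{Step 2: an escaping disc near $0$.} Let $G=\lim_j2^{-j}\log^+|f^j|$, so that $G\circ f=2G$. Since $|c|\le2$, we have $G\le\log2$ on $\overline{D_1}$, and $G(z)\ge\log(7|z|/8)>1$ for $|z|\ge4$.

The expansion $f^n(z)=\Lambda z^2+\cdots$ gives $f^{n^2}(z)=\Lambda^{2^n-1}z^{2^n}+\cdots$. By Cauchy's estimate there is a point $x_0$ with $|x_0|=r$ and
\[
|f^{n^2}(x_0)|\ge(|\Lambda|r)^{2^n}/|\Lambda|\ge2^{2^n}4^{1-n}\ge4 .
\]
Thus $t_0=G(x_0)$ satisfies $2^{-n^2}\le t_0<1$.

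The filled Julia set is connected. So the inverse B\"ottcher map, composed with the exponential, is a holomorphic map $\Psi$ from $\{\operatorname{Re}\zeta>0\}$ onto $\{G>0\}$. It is injective modulo $2\pi\mathrm{i}$ and satisfies $G(\Psi(\zeta))=\operatorname{Re}\zeta$. Write $x_0=\Psi(t_0+\mathrm{i}\vartheta)$.

The curve $t\mapsto\Psi(t+\mathrm{i}\vartheta)$, for $t_0\le t\le1$, ends outside $D_1$. It therefore has length at least $r$ in the annulus $r\le|z|\le2r$. Since $\int_{t_0}^1dt/t<n^2$, it has a point $x=\Psi(t+\mathrm{i}\vartheta)$ in this annulus with $t|\Psi'(t+\mathrm{i}\vartheta)|\ge r/n^2$. Applying \eqref{eq:K1} on $D(t+\mathrm{i}\vartheta,t/2)$, we get
\begin{equation}\label{eq:disc}
D\bigl(x,r/(8n^2)\bigr)\subset\{t/2<G<2t\}.
\end{equation}

\textsl{Step 3: $q$ is small on this disc.} For the function \eqref{eq:q}, formula \eqref{eq:push} gives
\[
f_*q(y)=q(y)-\frac{T}{y-c}.
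\]
For $0<v\le2$ the set $V_v=\{G<v\}$ lies in $D_9$, and its preimage is $V_{v/2}$. Hence $\|q\|_{V_v}\le\|q\|_{V_{v/2}}+C|T|$, that is, $\|q\|_{V_v\setminus V_{v/2}}\le C|T|$. Use this with $v=t$ and $v=2t$. Since $q$ has no poles in the disc \eqref{eq:disc}, the mean value inequality gives
\begin{equation}\label{eq:small}
|q|\le Cn^4r^{-2}|T|\quad\text{on }D\bigl(x,r/(16n^2)\bigr).
\end{equation}

\textsl{Step 4: $q$ is small on a circle.} Let $F(\zeta)=q(xe^\zeta)$ on the strip $|\operatorname{Re}\zeta|<1$. There $3\rho<|xe^\zeta|<55\rho$. Since $\rho$ is a gap, $F$ is holomorphic and $|F|\le S/\rho$. By Lemma~\ref{lem:upper}, \eqref{eq:scale} and \eqref{eq:small}, there is $B=\exp(Cn^{6/7}\log n)$ such that $|F|\le B$ on the strip and $|F|\le B|T|$ for $|\zeta|\le1/(64n^2)$.

The map $w=\tan(\pi\zeta/4)$ takes the strip conformally onto $D_1$. The second bound holds for $|w|\le1/(128n^2)$, and the segment $[-\pi\mathrm{i},\pi\mathrm{i}]$ is carried into $|w|\le\tanh(\pi^2/4)$. Hadamard's three circles theorem gives
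\[
|q|\le B|T|^\beta\quad\text{on }|z|=|x|,\qquad\text{where }\beta=\frac{\log\coth(\pi^2/4)}{\log(128n^2)}\in(0,1).
\]
The mean of $1/(z-z_k)$ on this circle is $0$ if $|z_k|\le\rho$, and is $-1/z_k$ otherwise. Since $\tau_k/z_k=2\tau_{k+1}$, the mean of $q$ is $-2(T-T(\rho))$. Hence $|T(\rho)|\le2B|T|^\beta$. By \eqref{eq:scale},
\[
\log|T|\ge-Cn^{6/7}\log^2n\ge-Cn^{7/8}.\qedhere
\]
\end{proof}

Let $\kappa_n$ be the largest eigenvalue condition number of $\bM_n$. To bound it from below we need eigenvalues whose orbits follow a given cycle. We find them by the usual rescaling at a Misiurewicz parameter; compare~\cite{tan}.

\begin{lemma}\label{lem:shadow}
Suppose the orbit of $0$ under $f_{c_*}$ lands on a repelling cycle $x_1,\dots,x_m$ with multiplier $\lambda$. Then
\[
\liminf_{n\to\infty}\frac{\log\kappa_n}n\ge\frac1m\Bigl(\sum_{i=1}^m\log(1+|x_i|^2)-\log|\lambda|\Bigr).
\]
\end{lemma}
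\begin{proof}
Implied constants in this proof may depend on $c_*$. Let $Q_l(c_*)=x_1$. For $c$ near $c_*$, let $x_1(c)$ and $\lambda(c)$ continue the periodic point and its multiplier. Let $P_c$ be the Poincar\'e function. It is entire, depends holomorphically on $c$, and satisfies
\[
P_c(0)=x_1(c),\qquad P_c'(0)=1,\qquad f_c^m(P_c(w))=P_c(\lambda(c)w).
\]
If $P_{c_*}$ omitted a value, it would omit all preimages of that value under $f_{c_*}^{2m}$. There are at least two of these, as $c_*\neq0$. By Picard's theorem, $P_{c_*}$ is therefore surjective.

Write $Q_l(c)=P_c(w(c))$ with $w(c_*)=0$. Since $Q_{l+m}\not\equiv Q_l$, we have $w(c)=w_0(c-c_*)^d+\cdots$ with $w_0\ne0$ and $d\ge1$. Choose $\omega$ with $\omega^d=\lambda$. For $n=l+jm+i$, with $0\le i<m$ fixed and $j\to\infty$,
\begin{equation}\label{eq:rescale}
Q_n(c_*+\omega^{-j}t)\longrightarrow f_{c_*}^i\bigl(P_{c_*}(w_0t^d)\bigr)
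\end{equation}
locally uniformly in $t$. The limit is nonconstant and has a zero. By Hurwitz's theorem, $Q_n$ has a root $c_n=c_*+O(|\omega|^{-j})$ for every large $n$.

For $0\le j'\le j$ we have $\lambda(c_n)^{j'}w(c_n)=O(|\lambda|^{j'-j})$. It follows that
\[
\sum_{k=1}^n|Q_k(c_n)-Q_k(c_*)|=O(1).
\]
The numbers $Q_k(c_*)$, $k\ge1$, take finitely many values, all nonzero. So \eqref{eq:der} gives $|Q_n'(c_n)|=O(n|\lambda|^{n/m})$. Also $\log\Pi=\frac nm\sum_i\log(1+|x_i|^2)+O(1)$ at $c_n$. Now apply Lemma~\ref{lem:kappa}.
\end{proof}

We can now determine the worst conditioning.

\begin{theorem}\label{thm:worst}
We have $\kappa_n\le5^ne^{Cn^{7/8}}$ for all $n\ge2$, and $\kappa_n=N^{\log_25+o(1)}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:kappa}, Theorem~\ref{thm:trans} and $\Pi\le5^{n-1}$. For the lower bound we construct cycles of multiplier $-1$ that spend most of their time near $2$.

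Fix $m\ge3$. For $c\in[-3,-1]$, the map $s_c(y)=\sqrt{y-c}$ sends $[0,3]$ into $[1,\sqrt6]$ and has Lipschitz constant at most $1/2$. Its fixed point is $\xi(c)=(1+\sqrt{1-4c})/2$. For $x\in[0,1/2]$ consider the equation
\begin{equation}\label{eq:cycle}
x^2+c+s_c^{m-1}(x)=0 .
\end{equation}
Induction on $j$ gives $-1<\partial_cs_c^j(x)\le0$, so the left side increases strictly with $c$. It is negative at $c=-3$ and nonnegative at $c=-1$. Hence \eqref{eq:cycle} has a unique solution $c=c(x)$, continuous in $x$. For this parameter
\[
x,\ -s_c^{m-1}(x),\ s_c^{m-2}(x),\ \dots,\ s_c(x)
\]
is a cycle of $f_c$. It has exact period $m$, since just one of its points is negative. Its multiplier is $-2^mx\prod_{j=1}^{m-1}s_c^j(x)$. This is $0$ at $x=0$ and at most $-1$ at $x=2^{-m}$, so it equals $-1$ for some $x\le2^{-m}$. Let $c^{(m)}$ be the corresponding parameter.

We have $|s_c^j(x)-\xi(c)|\le3\cdot2^{-j}$. So \eqref{eq:cycle} gives $c^{(m)}+\xi(c^{(m)})\to0$ as $m\to\infty$, which forces $c^{(m)}\to-2$ and $\xi(c^{(m)})\to2$. Hence the mean $\ell_m$ of $\log(1+|z|^2)$ over the cycle tends to $\log5$.

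Since the multiplier is not $1$, the cycle continues holomorphically near $c^{(m)}$. Since the cycle is indifferent, $c^{(m)}$ lies on the boundary of the Mandelbrot set, where the family $(Q_l)$ is not normal. By Montel's theorem there are parameters $c_*$ arbitrarily near $c^{(m)}$ at which the orbit of $0$ lands on the continued cycle. The cycles of a postcritically finite map are repelling or superattracting~\cite{milnor}, so this one is repelling. Apply Lemma~\ref{lem:shadow} and let $c_*\to c^{(m)}$. We get $\liminf_nn^{-1}\log\kappa_n\ge\ell_m$ for every $m$, and the theorem follows.
\end{proof}

\section{Implications}

We first use Theorem~\ref{thm:trans} to separate the eigenvalues.

\begin{lemma}\label{lem:return}
If $0$ has exact period $n$, then $|z_k|>4^{k-n}/2$ for $1\le k<n$.
\end{lemma}
\begin{proof}
If $|w-z_j|\le2\cosh t-2$, then
\[
|f(w)-z_{j+1}|\le|w-z_j|(4+|w-z_j|)\le2\cosh2t-2 .
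\]
Let $l=n-k$ and suppose $|z_k|\le4^{-l}/2$. For $|w|<2|z_k|$ we have $|f(w)-z_{k+1}|\le5|z_k|^2\le2\cosh t-2$ with $t=\sqrt5|z_k|$. Since $2^{l-1}t<1$,
\[
|f^l(w)|\le2\cosh(2^{l-1}t)-2\le2\cdot4^{l-1}t^2\le\tfrac54|z_k| .
\]
This contradicts \eqref{eq:P}.
\end{proof}

\begin{theorem}\label{thm:sep}
For $n\ge3$, the least distance $\delta_n$ between two roots of $p_n$ satisfies
\[
4^{-n}e^{-Cn^{7/8}}\le\delta_n\le C4^{-n}.
\]
In particular $\delta_n=N^{-2+o(1)}$.
\end{theorem}
\begin{proof}
For the upper bound (compare~\cite{CL}), take $c_*=-2$ in \eqref{eq:rescale}. Here $l=2$, $m=d=1$, $\lambda=4$, $w_0=-8/3$ and $P_{-2}(w)=2\cosh\sqrt w$. Thus $Q_n(-2+4^{2-n}t)\to2\cos\sqrt{8t/3}$, and the limit has more than one zero.

For the lower bound, let $c$ be a root. If its exact period is at most $n/2$, then Lemma~\ref{lem:mult}, applied with that period, shows that no other root is closer than $4^{-n}$. Suppose the exact period is $n$, and let
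\[
0<|c'-c|\le\delta:=\frac{|T|}{4n\,4^nS^2}.
\]
Put $\Delta_k=Q_k(c')-z_k$, and $\epsilon_k=\Delta_k/(2z_k)$ for $1\le k<n$. Then $\Delta_{k+1}=2z_k(1+\epsilon_k)\Delta_k+\Delta_1$, so
\begin{equation}\label{eq:Delta}
\tau_k\Delta_k=\Delta_1\sum_{j=1}^k\tau_j\prod_{i=j}^{k-1}(1+\epsilon_i).
\end{equation}
We claim that $|\epsilon_k|\le|T|/(4nS)$ for all $k<n$. If this holds for all smaller indices, then the products in \eqref{eq:Delta} have modulus less than $2$, because $|T|\le S$. Since $1/|\tau_k|\le4^{k-1}$, we get $|\Delta_k|\le2S\delta4^{k-1}$. Lemma~\ref{lem:return} then gives $|\epsilon_k|\le S\delta4^n/2$, which proves the claim.

Consequently each product in \eqref{eq:Delta} for $k=n$ is within $|T|/(2S)$ of $1$. Hence $|\tau_n\Delta_n/\Delta_1-T|\le|T|/2$, and $Q_n(c')=\Delta_n\ne0$. Finally $\delta\ge4^{-n}e^{-Cn^{7/8}}$ by Lemma~\ref{lem:upper} and Theorem~\ref{thm:trans}.
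\end{proof}

Together, Theorems~\ref{thm:worst} and~\ref{thm:sep} control perturbations of finite size.

\begin{corollary}\label{cor:finite}
Let $n$ be sufficiently large and $\|\mathbf{E}\|_2\le N^{-6}$. Then the eigenvalues $\tilde c$ of $\bM_n+\mathbf{E}$ can be matched one to one with the eigenvalues $c$ of $\bM_n$ so that $|\tilde c-c|\le2\kappa(c)\|\mathbf{E}\|_2<\delta_n/2$.
\end{corollary}
\begin{proof}
We may assume $\varepsilon=\|\mathbf{E}\|_2>0$. The discs $D(c,2\kappa(c)\varepsilon)$ have radius less than $\delta_n/2$, so they are disjoint. The spectral projector at $c$ has norm $\kappa(c)$. So on the boundary of each disc
\[
\|(z\bI-\bM_n)^{-1}\|_2\le\frac1{2\varepsilon}+\frac{2N\kappa_n}{\delta_n}<\frac1\varepsilon .
\]
No eigenvalue of $\bM_n+t\mathbf{E}$ crosses these circles as $t$ runs from $0$ to $1$.
\end{proof}

Most eigenvalues are much better conditioned than the worst one. For $c$ in the Mandelbrot set, let $\mu_c$ be the equilibrium measure of the filled Julia set of $f_c$, and put
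\[
\alpha(c)=\int\log_2(1+|z|^2)\,d\mu_c(z)-1 .
\]
The proof below refines Levin's equidistribution of the roots~\cite{levin90} by following their orbits as well. For parameters that are typical for harmonic measure, the analogue of the estimate $|\Lambda|=2^{n+o(n)}$ is due to Graczyk and \'Swi\c{a}tek~\cite{GS}.

\begin{theorem}\label{thm:typical}
For every $\varepsilon>0$, all but $o(N)$ eigenvalues $c$ of $\bM_n$ satisfy
\[
N^{\alpha(c)-\varepsilon}\le\kappa(c)\le N^{\alpha(c)+\varepsilon}.
\]
Moreover $0\le\alpha(c)\le\log_2(3/2)$ throughout the Mandelbrot set.
\end{theorem}
\begin{proof}
We use the following standard facts~\cite{brolin,CG}, with $dd^c$ normalized so that $dd^c\log|z|$ is the unit mass at $0$. The limit $G(c,z)=\lim_j2^{-j}\log^+|f_c^j(z)|$ is locally uniform on $\C^2$. The function $G(c,\cdot)$ is the logarithmic potential of $\mu_c$, and $\mu_c$ is invariant and ergodic for $f_c$. With $g(c)=G(c,c)$, the measure $\mu=dd^cg$ is a probability measure on the Mandelbrot set. Let $\Theta=dd^c(G\,dd^cg)$ on $\C^2$. This is the measure $d\mu_c(z)\,d\mu(c)$.

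\textsl{Step 1: equidistribution.} Let $\Theta_{n,k}$ be the uniform probability measure on the points $(c,Q_k(c))$ with $Q_n(c)=0$. We claim that $\Theta_{n,k}\to\Theta$ weakly along any sequence with $n\to\infty$ and $\sqrt n\le k\le n-\sqrt n$. Put
\[
u_n=2^{1-k}\log|z-Q_k(c)|,\qquad v_n=2^{k-n}\log\max\bigl(|f_c^{n-k}(z)|,300^{-n}\bigr).
\]
Then $v_n\to G$ locally uniformly. Also $u_n\to g$ in $L^1_{\mathrm{loc}}(\C^2)$, because the integral of $\bigl|\log|z-w|-\log^+|w|\bigr|$ over a fixed disc in $z$ is bounded uniformly in $w$. The currents $dd^cu_n$ are positive, so $dd^c(v_n\,dd^cu_n)\to\Theta$.

Now $dd^cu_n$ is $2^{1-k}$ times integration over the graph of $Q_k$. Hence $dd^c(v_n\,dd^cu_n)$ is the average, over the circle $|w|=300^{-n}$, of the uniform probability measures on the points $(c,Q_k(c))$ with $Q_n(c)=w$. We must show that $w$ can be replaced by $0$.

Let $Q_n(c_0)=0$ and $|c-c_0|\le5^{-n}$. Induction gives
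\begin{equation}\label{eq:lip}
|Q_j(c)-Q_j(c_0)|\le\tfrac14(5^j-1)|c-c_0|\le1\qquad(j\le n).
\end{equation}
By Cauchy's estimates, on the circle $|c-c_0|=100^{-n}$ the polynomial $Q_n$ differs from its linear term by at most $2\cdot400^{-n}$. By Theorem~\ref{thm:trans} the linear term has modulus at least $200^{-n}$ there, for large $n$. By Rouch\'e's theorem, $Q_n=w$ has exactly one solution in $D(c_0,100^{-n})$. These discs are disjoint by Theorem~\ref{thm:sep}, so they contain all the solutions. With \eqref{eq:lip}, this proves the claim. It follows that $\Theta_n=\frac1n\sum_{k=1}^n\Theta_{n,k}$ tends to $\Theta$.

\textsl{Step 2: individual orbits.} Let $\varphi:\C\to\mathbb{R}$ be continuous. The function $\bar\varphi(c)=\int\varphi\,d\mu_c$ is continuous, since $G$ is. We claim that for each $\varepsilon>0$, all but $o(N)$ roots satisfy
\begin{equation}\label{eq:lln}
\Bigl|\frac1n\sum_{k=1}^n\varphi(z_k)-\bar\varphi(c)\Bigr|<\varepsilon .
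\end{equation}
Otherwise, along a subsequence, a fixed positive proportion of the roots violate \eqref{eq:lln} with the same sign. Restrict $\Theta_n$ to these roots and pass to a weak limit $\Theta'$. Then $\Theta'\le\Theta$ and $\int(\varphi(z)-\bar\varphi(c))\,d\Theta'\ne0$.

Both $\Theta$ and $\Theta'$ are invariant under $(c,z)\mapsto(c,f_c(z))$. So the density $d\Theta'/d\Theta$ is invariant, and by ergodicity of the $\mu_c$ it depends only on $c$. The integral is therefore zero, a contradiction.

\textsl{Step 3: the size of $\Lambda$.} At most $2^{n/2}$ roots have exact period less than $n$, and we discard them. For the others put $L(c)=\frac1n\sum_{k=1}^{n-1}\log|z_k|\le\log2$.

Take $\varphi=\log\max(|z|,t)$ in \eqref{eq:lln}. Then $\bar\varphi(c)$ is the mean of $G(c,\cdot)$ on $|z|=t$. As $t\to0$ it tends to $G(c,0)=0$, uniformly on the Mandelbrot set. So the average of $\max(L,0)$ over the roots tends to $0$.

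The roots of exact period $n$ form a Galois-stable set of algebraic integers. Hence the product of $Q_k(c)$ over them is a nonzero integer for $1\le k<n$, and the average of $L$ is nonnegative. Thus the average of $|L|$ tends to $0$, and $|\Lambda|=2^{n+o(n)}$ for all but $o(N)$ roots.

By Lemma~\ref{lem:kappa} and Theorem~\ref{thm:trans}, $\log\kappa(c)=\log\Pi-\log|\Lambda|+O(n^{7/8})$. Applying \eqref{eq:lln} to $\varphi=\log(1+|z|^2)$ proves the first assertion.

\textsl{Step 4: the range of $\alpha$.} Since $1+|z|^2\ge2|z|$ and $\int\log|z|\,d\mu_c=0$, we have $\alpha\ge0$. The inverse B\"ottcher map has the form $w+\sum_{j\ge1}b_jw^{-j}$, and its boundary values carry normalized arc length to $\mu_c$. By the area theorem, $\int|z|^2d\mu_c=1+\sum|b_j|^2\le2$. Jensen's inequality gives $\alpha\le\log_23-1$.
\end{proof}

\section{An Ill-Conditioned Family of Height One}

The proofs above use the dynamics of $z^2+c$. Theorem~\ref{thm:bad} shows that small height and shallow recursion would not have been enough.

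\begin{theorem}\label{thm:bad}
For every sufficiently large $k$ there is a matrix of dimension $N=2^k+3$, built by $k$ levels of \eqref{eq:glue} with all constants $\gamma=\pm1$, that has a simple eigenvalue with condition number at least $2^{N/4}/6$.
\end{theorem}
\begin{proof}
Let $w(z)=-p_k(-z)$. It is obtained from $z-1$ by $k-2$ applications of $w\mapsto zw^2-1$. With the factors in the order shown, form
\[
a=z\,w\,(z+1)+1,\qquad b=z\,(z+1)\,w-1,\qquad h=z\,a\,b+1 .
\]
Then $h=z^3w^2(z+1)^2-z+1$, which has degree $2^k+3$.

Let $W=p_k(1)\ge2^{2^{k-2}}$. The coefficients of $p_k$ are nonnegative and its degree is $o(W)$. So, locally uniformly in $t$ as $k\to\infty$,
\[
w(-1+t/W)/W\to-1,\qquad h(-1+t/W)\to2-t^2 .
\]
Hence $h$ has a simple root $c$ with $|w(c)|\sim W$ and $|h'(c)|\sim2\sqrt2\,W$. By \eqref{eq:vectors}, both $\bx_B$ and $\by_A$ have an entry $-w$, and so do $\bx_H$ and $\by_H$. Lemma~\ref{lem:vectors} gives $\kappa(c)\ge W/3\ge2^{N/4}/6$ for large $k$.
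\end{proof}

\section{Concluding Remarks}

For the Mandelbrot polynomials, the exponential gain hoped for in~\cite{source} is real. The roots of $p_n$ have product $-1$, so some root has $|c|\ge1$. Its relative condition number with respect to relative changes in the monomial coefficients is
\[
p_n(|c|)/|Q_n'(c)|\ge2^{2^{n-2}}4^{-n}.
\]
That representation therefore needs a number of bits proportional to $N$. By Corollary~\ref{cor:finite}, a backward error of $2^{-O(\log N)}$ in $\bM_n$ is enough.

The positive results here are asymptotic, and they concern only the scalar recurrence $p_{n+1}=zp_n^2+1$. We have not computed the constant $C$ or tried to optimize the exponent $7/8$. We also have no bound for the recurrences with varying matrix constants tested in~\cite{source}. Their eigenvalues are not governed by a single quadratic map, and Theorem~\ref{thm:bad} shows that a proof of good conditioning for them must use more than their height.

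\end{document}
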